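# The Square-Root Price of Data Corruption in Two-Sample and Independence Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a general method for turning a hypothesis test into a permutation test that withstands adversarial data corruption, with no assumption on the sensitivity of its statistic. Consider two-sample or independence testing in any bounded integral probability metric. If $n$ clean observations suffice at separation $\rho/4$, then $O(n\sqrt r+r/\rho^2)$ observations suffice at separation $\rho$ when $r$ of them are corrupted. The generic method known before, a majority vote over disjoint blocks, uses order $nr$. We prove that the factor $\sqrt r$ is optimal for independence testing and for two-sample testing of atomless distributions. The same construction lowers the generic cost of error probability $\delta$ from $\log(1/\delta)$ to $\sqrt{\log(1/\delta)}$, and that of $\varepsilon$-differential privacy from $1/\varepsilon$ to $1/\sqrt\varepsilon$. The original test is used only as a black box.

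## 1 INTRODUCTION

How many more observations does a test need when an adversary may rewrite $r$ of them? Schrab and Kim (2025) answered this for the kernel metrics MMD and HSIC, where about $\sqrt n$ corruptions can be tolerated at no cost in rate. Their DC procedure raises a permutation threshold by $2r$ times the global sensitivity of the statistic, so it is useful only when that sensitivity is small. They asked what can be done for other statistics, other testing problems and other metrics.

We treat all bounded integral probability metrics (IPMs) at once. For most of them the clean minimax rate is unknown, so we compare the corrupted problem directly with the clean one. The worst-case price of robustness turns out to be a factor $\sqrt r$ in sample size.

**Generic reductions.** Any test can be made robust by running it on order $r$ disjoint blocks and taking a majority vote. The same device reaches error probability $\delta$ with order $\log(1/\delta)$ blocks. It also gives $\varepsilon$-differential privacy with order $1/\varepsilon$ blocks (Nissim et al., 2007; Cai et al., 2017; Peña and Barrientos, 2022; Kazan et al., 2023). To our knowledge, these linear factors were the best general bounds for the problems considered here. Blanc and Valiant (2024) reduce adaptive corruption to oblivious corruption at polynomial cost, but their starting test must already tolerate oblivious corruption under the null. Ours need only be valid on clean null data.

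**Specific problems.** Better dependence is known in particular problems, each with its own statistic and analysis. For discrete distributions, see Diakonikolas et al. (2018, 2021) on small error probabilities, Acharya et al. (2018) on privacy, and Acharya et al. (2021) on corruption. For corrupted Gaussian means, see Canonne et al. (2023) and Li and Neykov (2023). We show that a square-root bound requires none of this structure.

**Techniques.** We use the given test as a weak learner inside logistic boosting by resampling, in the style of Bradley and Schapire (2007). The boosted function bets on how the observations are paired, as in Podkopaev and Ramdas (2023).

Turning a test into a predictor by a hybrid argument goes back to Yao (1982), and Vadhan (2017) and Kothari and Livni (2018) combined it with boosting. The usual argument gives an advantage of order $1/n$. We need a variance-normalised advantage of order $1/\sqrt n$, related to the second-order analysis of Etesami et al. (2020), and we must obtain it from $O(n)$ observations that are only exchangeable. The power analysis uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

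**Outline and summary.** Section 2 presents the procedure and its general guarantees (Theorems 1 and 2). Sections 3 and 4 derive the square-root law and matching examples for two-sample and independence testing. Section 5 treats differential privacy, and Section 6 discusses limitations. All proofs are in the supplementary material.

**Notation.** Sample spaces are standard Borel, and $[n]=\{1,\dots,n\}$. We write $d_{\rm TV}$ for total variation and $\mathrm{KL}$ for relative entropy. The symbols $\lesssim$, $\gtrsim$ and $C$ involve absolute constants only. A test takes values in $[0,1]$, read as a rejection probability. For error levels $\alpha,\beta\in(0,1)$, put $\lambda=\log(e/(\alpha\beta))$. For a law $Q$ on $\mathbb S=\mathbb S_Y\times\mathbb S_Z$, put
$$Q^\otimes=Q_Y\times Q_Z,\qquad \bar Q=\tfrac12(Q+Q^\otimes).$$

## 2 CONSTRUCTION OF ROBUST TESTS FROM ARBITRARY TESTS

We work with paired observations $X_i=(Y_i,Z_i)$. The two-sample problem is the case where $Z_i$ is a group label.

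### 2.1 Testing framework

**Corruption.** As in Schrab and Kim (2025), an adversary inspects the clean data and replaces up to $r$ observations by arbitrary values. It knows the distribution and the test, but not the test's internal randomness.

**Null hypothesis.** A *permutation null* is any law of the dataset that is invariant under permutations of the $Z_i$. This includes i.i.d. sampling from every product distribution.

**Base test.** Let $\tau\in(0,1]$. A test $\phi:\mathbb S^n\to[0,1]$ *$\tau$-detects* $Q$ if
$$\mathbb E_{P^n}\phi\le\tfrac13\ \text{ for every product law }P,\qquad \mathbb E_{R^n}\phi\ge\tfrac23\ \text{ whenever }d_{\rm TV}(R,\bar Q)\le\tau. \tag{1}$$
Both conditions concern clean i.i.d. data. The second is automatic for a test that is powerful against all alternatives suitably separated in an IPM.

Some condition of this kind is necessary. The law $(1-\frac1n)\delta_{(0,0)}+\frac1n\delta_{(1,1)}$ can be detected with $O(n)$ observations. However, $r$ corruptions erase its dependence until there are order $nr$ observations.

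### 2.2 Boosting procedure

Let $\psi(s)=\log\{2/(1+e^{-s})\}$. For a function $F:\mathbb S\to\mathbb R$ and a pair $x=(y,z)$, $x'=(y',z')$, define
$$D_F=F(y,z)+F(y',z')-F(y,z')-F(y',z),\qquad w_F=\frac1{1+e^{D_F}}.$$
The pair gives rise to two synthetic observations.

- The *crossed* observation is $(y,z')$.
- The *residual* observation is $(y,z)$ with probability $w_F$, and $(y,z')$ otherwise.

Write $\Phi(\text{prefix};\text{pool})$ for the average of $\phi$ over all ways of extending the prefix to length $n$ by an ordered selection, without replacement, from the pool.

> **Algorithm 1: Boosted score**
>
> **Inputs:** test $\phi$, radius $\tau$, exponent $u\ge1$.
>
> Set $K=\lceil100\sqrt u\rceil$. Replace $n$ by $\max\{n,\lceil K/\tau^2\rceil\}$, letting $\phi$ ignore any extra arguments.
>
> Shuffle $m=16nK$ observations uniformly. Set $F_0=0$ and $S=0$.
>
> For $t=0,\dots,K-1$, split the next $8n$ observations into $4n$ pairs and do the following.
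>
> 1. For each of the first $n$ pairs, add $\psi(D_{F_t}/2)$ to $S$.
> 2. Using $F_t$, form residual observations $R_1,\dots,R_n$ from the next $n$ pairs. Form crossed observations $C_1,\dots,C_{2n}$ from the last $2n$ pairs.
> 3. Draw $I$ uniformly from $[n]$ and put
> $$b=\Phi(R_1,\dots,R_{I-1};\,C_I,\dots,C_{2n}),\qquad v(x)=\Phi(R_1,\dots,R_{I-1},x;\,C_{I+1},\dots,C_{2n}).$$
> 4. Put $g=(v-b)\left(1-\frac{3b+v}{18}\right)$ and $F_{t+1}=F_t+g/50$.
>
> **Output:** $S$.

Our statistic is $T=\mathbb E[S\mid\text{data}]$. It is a symmetric function of $m\lesssim n\sqrt u+u/\tau^2$ observations, where $n$ is the original sample size of $\phi$.

**Theorem 1 (Square-root amplification).**

(i) For every $\phi$ and every permutation null, $\mathbb Ee^T\le1$. In particular, $\mathbb P(T\ge u)\le e^{-u}$.

(ii) If $\phi$ $\tau$-detects $Q$, then $\mathbb P_{Q^m}(T<5u)\le e^{-u}$.

(iii) On every dataset, $T$ can be approximated to within $1$, with probability at least $1-e^{-u}$, using $\mathrm{poly}(m)$ operations and calls to $\phi$.

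A majority vote gains a constant amount of evidence from each block, so $K$ blocks give evidence $K$. Algorithm 1 instead removes from each block the dependence that it has already learned, and the base test then has to find something new. Each round raises the expected score per pair by order $1/n$. Block $t$ therefore earns order $t$, and $K$ blocks earn order $K^2$.

**Theorem 2 (Validity and power under corruption).** Let $r\ge1$ and
$$N\ge C\left(n\sqrt{r+\lambda}+\frac{r+\lambda}{\tau^2}\right). \tag{2}$$

(i) From $\phi$ one can construct a statistic $G$ on $N$ observations that changes by at most $1$ when one observation is replaced. Under $r$ corruptions, the test that rejects when $G>r$ has level $\alpha$ for every permutation null. Its power is at least $1-\beta$ against every $Q$ that $\phi$ $\tau$-detects.

(ii) Suppose $\mathbb S$ is finite and (2) holds with $r\log(N|\mathbb S|)$ in place of $r$. Then the same guarantees, for i.i.d. data, are attained with $\mathrm{poly}(N)$ operations and calls to $\phi$.

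Part (i) produces the kind of low-sensitivity statistic that the DC procedure requires. Its validity does not depend on (1). For Theorems 1 and 2(i), it is enough that (1) hold for laws whose marginals are absolutely continuous with respect to those of $Q$.

**Other null hypotheses.** Let $\kappa$ be a Markov kernel. Call $P$ null if $(X,\tilde X)$ is exchangeable when $X\sim P$ and $\tilde X\sim\kappa(X,\cdot)$, and assume that $Q\kappa$ is null for every $Q$. Theorems 1 and 2(i) then hold for i.i.d. data, with these nulls in place of product laws and $Q\kappa$ in place of $Q^\otimes$ (Section A.8). This covers goodness of fit, invariance under a compact group, and conditional independence with a known conditional law.

## 3 TWO-SAMPLE TESTING IN EVERY IPM

Let $\mathcal F$ be any class of measurable functions with values in $[0,1]$. We test $P=Q$ against
$$\sup_{f\in\mathcal F}|\mathbb E_Pf-\mathbb E_Qf|\ge\rho.$$
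Up to scaling, this includes total variation, Kolmogorov–Smirnov distances over arbitrary set systems, Wasserstein-1 on bounded spaces, MMD with bounded kernels, and bounded neural network distances.

Let $N^{\rm two}_r(\mathcal F,\rho)$ be the smallest size per sample at which both errors can be kept at most $1/3$ under $r$ corruptions.

**Theorem 3 (Price of corruption, two samples).** Let $r\ge1$ and $\rho\in(0,1]$.

(i) *(Upper bound)* For every $\mathcal F$,
$$N_r^{\rm two}(\mathcal F,\rho)\lesssim\sqrt r\,N_0^{\rm two}(\mathcal F,\rho/4)+r/\rho^2.$$
This also holds when both problems are restricted to atomless distributions.

(ii) *(Optimality)* For every $k\ge1$ there is a class $\mathcal F$ of indicators for which, over atomless distributions,
$$N_0^{\rm two}(\mathcal F,1/4)\lesssim\sqrt k,\qquad N_r^{\rm two}(\mathcal F,1)\gtrsim\sqrt{kr}+r\quad\text{for all }r\ge1.$$

**No free regime in general.** For the MMD, corruption costs nothing until $r$ is about $\sqrt n$. Part (ii) shows that this depends on the metric. In that example, every unbounded number of corruptions costs an unbounded factor.

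**Gain over voting.** At fixed separation, multiplying the sample size $n$ by $K\le n$ allows a majority vote to tolerate order $K$ corruptions. Our test tolerates order $K^2$.

## 4 INDEPENDENCE TESTING IN EVERY IPM

Now let $\mathcal F$ consist of measurable functions $\mathbb S\to[0,1]$. We test $Q=Q^\otimes$ against
$$\sup_{f\in\mathcal F}|\mathbb E_Qf-\mathbb E_{Q^\otimes}f|\ge\rho.$$
Define $N_r^{\rm ind}(\mathcal F,\rho)$ as before.

**Theorem 4 (Price of corruption, independence).** Let $r\ge1$ and $\rho\in(0,1]$.

(i) *(Upper bound)* For every $\mathcal F$,
$$N_r^{\rm ind}(\mathcal F,\rho)\lesssim\sqrt r\,N_0^{\rm ind}(\mathcal F,\rho/4)+r/\rho^2.$$

(ii) *(Optimality)* For total variation on $[k]\times[k]$ with $k$ even,
$$N_0^{\rm ind}(\mathcal F,1/8)\lesssim k,\qquad N_r^{\rm ind}(\mathcal F,1/2)\gtrsim k\sqrt r+r\quad\text{for all }r\ge1.$$

The example in (ii) adapts the collision obstruction behind the identity testing bound of Acharya et al. (2021). Part (i) shows that no IPM is worse.

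**Small error probabilities.** In both Sections 3 and 4, using Theorem 1 in place of Theorem 2 shows that on clean data both errors can be made at most $\delta\le1/3$ with
$$O\left(N_0(\mathcal F,\rho/4)\sqrt{\log(1/\delta)}+\frac{\log(1/\delta)}{\rho^2}\right)$$
observations. For independence on $[k]\times[k]$, this recovers from any optimal constant-error test the bound of Diakonikolas et al. (2021), which they proved tight in all parameters.

## 5 RELATED WORK: PRIVACY VIA ROBUSTNESS

Schrab and Kim (2025) obtain robust tests from the private tests of Kim and Schrab (2023). We can go in the other direction by adding noise to $G$, as is usual for distance-type statistics (Dwork and Lei, 2009).

**Corollary 5 (Square-root privatisation).** Let $\varepsilon\in(0,1]$. There is an $\varepsilon$-differentially private test on
$$O\left(n\sqrt{\lambda/\varepsilon}+\frac{\lambda}{\varepsilon\tau^2}\right)$$
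observations that has level $\alpha$ for every permutation null, and power at least $1-\beta$ against every $Q$ that $\phi$ $\tau$-detects. The factor $\varepsilon^{-1/2}$ cannot be improved.

## 6 CONCLUSION

In every bounded IPM, two-sample and independence testing can be made robust at square-root cost, by an exactly valid permutation test built on a statistic with bounded differences. The same construction gives privacy and small error probabilities.

**Limitations and future work.** The comparison loses a factor $4$ in separation, and the constants are too large for direct practical use. The bound is a worst-case one and does not improve the known MMD and HSIC rates. We do not know whether the term $r/\rho^2$ can be lowered to $r/\rho$. On infinite sample spaces, our robust test is not computationally efficient. For two-sample testing with atoms allowed, the upper bound holds, but we have not shown that the exponent $1/2$ is optimal.

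---

# Supplementary Materials

## A PROOFS

**Additional notation.** In Sections A.1 and A.2, the $m$ observations have an exchangeable law $\nu$, so the shuffle can be ignored. Expectations include the algorithm's randomness. The algorithm reads only the first $m/2$ observations. Call the last two observations the *spare pair*, and define
$$a_t=\mathbb E\,\psi(D_{F_t}),\qquad \sigma_t^2=\mathbb E\,(w_{F_t}-\tfrac12)^2,$$
both evaluated on the spare pair. For the synthetic observations of round $t$, define
$$\gamma_t=\mathbb E\,\phi(R_1,\dots,R_n)-\mathbb E\,\phi(C_1,\dots,C_n).$$

### A.1 Progress in one round

**Lemma A.** For every exchangeable $\nu$ and every $t<K$,
$$a_{t+1}\ge a_t+\frac{\gamma_t-1/6}{25n}.$$

*Proof.* Let $R_0$ and $C_0$ be the residual and crossed observations of the spare pair, formed with $F_t$. Given the earlier rounds, the spare pair and the pairs of round $t$ are exchangeable.

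Put $f(s)=18s-2s^2$. Since $b,v\in[0,1]$, direct expansion gives
$$18g=f(v)-f(b)+(v-b)^2,\qquad |g|\le|v-b|\le1. \tag{3}$$
In Steps 1–3 we condition on $I=i$.

*Step 1: the residual observation.* Let $V_i=\Phi(R_1,\dots,R_i;C_{i+1},\dots,C_{2n})$. Then $b=V_{i-1}$, and $v(R_0)$ has the same law as $V_i$. By (3),
$$18\,\mathbb Eg(R_0)\ge\mathbb Ef(V_i)-\mathbb Ef(V_{i-1})+\mathbb Eg(R_0)^2. \tag{4}$$

*Step 2: one pool entry has little influence.* Let
$$b'=\Phi(R_1,\dots,R_{i-1};\,C_0,C_{i+1},\dots,C_{2n}).$$
We claim that
$$\mathbb E(b-b')^2\le\frac1{2n}. \tag{5}$$

Fix the prefix and the $s=2n-i+2$ entries $C_0,C_i,\dots,C_{2n}$. Complete the prefix by a uniformly random ordered selection of $n-i+1$ of these entries. Let $W\in[0,1]$ be the resulting value of $\phi$.

Let $\xi_c$ indicate that entry $c$ is not selected. Put $q=\mathbb E\xi_c=(n+1)/s\ge1/2$ and $b_c=\mathbb E[W\mid \xi_c=1]$. Then
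$$\mathrm{Cov}(W,\xi_c)=q(b_c-\mathbb EW).$$
The covariance matrix of $(\xi_c)$ has largest eigenvalue $q(1-q)s/(s-1)$. By Cauchy–Schwarz, $\sum_c\mathrm{Cov}(W,\xi_c)^2$ is at most this eigenvalue times $\mathrm{Var}\,W\le1/4$. Hence
$$\sum_c(b_c-\mathbb EW)^2\le\frac{s}{4(s-1)}.$$
The $b_c$ average to $\mathbb EW$. So the average of $(b_c-b_{c'})^2$ over $c\ne c'$ is
$$\frac2{s-1}\sum_c(b_c-\mathbb EW)^2\le\frac{s}{2(s-1)^2}\le\frac1{2(s-2)}\le\frac1{2n}.$$
Now $b$ and $b'$ are the values of $b_c$ for the entries $C_0$ and $C_i$. The entries are exchangeable given the prefix, so (5) follows.

*Step 3: the crossed observation.* Given the prefix and the unordered collection $\{C_0,C_{i+1},\dots,C_{2n}\}$, the entry $C_0$ is uniform in that collection. The conditional mean of $v(C_0)$ is therefore $b'$, which gives
$$\mathbb Ef(v(C_0))=\mathbb Ef(b')-2\,\mathbb E(v(C_0)-b')^2.$$
Also, $b$ and $b'$ have the same law. By (3) and (5),
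$$18\,\mathbb Eg(C_0)=\mathbb E(v(C_0)-b)^2-2\,\mathbb E(v(C_0)-b')^2\le2\,\mathbb E(b-b')^2\le\frac1n. \tag{6}$$

*Step 4: telescoping.* We have $\mathbb EV_n-\mathbb EV_0=\gamma_t$, so $\mathbb Ef(V_n)-\mathbb Ef(V_0)\ge18\gamma_t-2$. Subtracting (6) from (4) and averaging over $i$ gives
$$\mathbb Eg(R_0)-\mathbb Eg(C_0)\ge\frac{\gamma_t-1/6}{n}+\frac1{18}\mathbb Eg(R_0)^2. \tag{7}$$

*Step 5: the update.* Write $(y,z),(y',z')$ for the spare pair and $w=w_{F_t}$. Exchanging these two observations preserves $w$, and it preserves their joint law with $(F_t,g)$. Hence
$$\mathbb E[wD_g]=2\,\mathbb E\big[w\{g(y,z)-g(y,z')\}\big]=2\{\mathbb Eg(R_0)-\mathbb Eg(C_0)\}$$
and
$$\mathbb E[w(1-w)D_g^2]\le8\,\mathbb E\big[w(1-w)\{g(y,z)^2+g(y,z')^2\}\big]\le8\,\mathbb Eg(R_0)^2.$$
We have $\psi'(s)=1/(1+e^s)$ and $\psi''=-\psi'(1-\psi')$, and $\log|\psi''|$ is $1$-Lipschitz. Since $|D_g|/50\le0.08$ and $e^{0.08}<1.1$, Taylor's theorem gives
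$$a_{t+1}-a_t\ge\frac1{25}\{\mathbb Eg(R_0)-\mathbb Eg(C_0)\}-\frac{4.4}{2500}\,\mathbb Eg(R_0)^2.$$
The lemma follows from (7), because $1/450>4.4/2500$. ∎

### A.2 The base test keeps its power

**Lemma B.** Suppose that $\phi$ $\tau$-detects $Q$, and that $\nu$ is exchangeable with $\mathrm{KL}(\nu\|Q^m)\le u$. Then there are $\delta_t\ge0$ with $\sum_{t<K}\delta_t\le\sqrt{u/2}$ such that
$$\gamma_t-\frac16\ge\frac1{12}-2\delta_t-\frac{6\sigma_t^2}{\tau^2}.$$

*Proof.* *Step 1: the blocks are nearly i.i.d.* Let $Q_j$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$, and put $h_j=\mathbb E\,\mathrm{KL}(Q_j\|Q)$. The chain rule gives $\sum_{j<m}h_j\le u$. In particular, $Q_j\ll Q$ almost surely.

Exchangeability gives $\mathbb E[Q_{j+l}\mid X_1,\dots,X_j]=Q_j$, and therefore
$$h_{j+l}-h_j=\mathbb E\,\mathrm{KL}(Q_{j+l}\|Q_j)\ge0. \tag{8}$$
So $h_j$ is nondecreasing. Using $n\ge K/\tau^2$ and $K^2\ge10^4u$, we obtain for $j\le m/2$ that
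$$h_j\le h:=\frac{u}{8nK}\le\frac{\tau^2}{80000}.$$

Let $j=8nt$, and let $\nu_t$ be the conditional law of block $t$ given the preceding observations. Define $\delta_t=\mathbb E\,d_{\rm TV}(\nu_t,Q_j^{8n})$. Pinsker's inequality, the chain rule and (8) give
$$2\delta_t^2\le\mathbb E\,\mathrm{KL}(\nu_t\|Q_j^{8n})=\sum_{l=0}^{8n-1}(h_{j+l}-h_j)\le8n(h_{j+8n}-h_j).$$
Summing over $t$ gives $2\sum_t\delta_t^2\le8nh=u/K$. By Cauchy–Schwarz, $\sum_t\delta_t\le\sqrt{u/2}$.

*Step 2: the residual law stays near $\bar Q$.* Condition on the earlier rounds, which determine $F_t$ and $Q_j$. The algorithm's coins are independent of the data, so the block still has conditional law $\nu_t$. Replacing $\nu_t$ by $Q_j^{8n}$ changes $\gamma_t$ by at most $2\delta_t$.

After this replacement, the crossed observations are i.i.d. from the product law $Q_j^\otimes$. The residual observations are i.i.d. from some law $R$. The marginals of both laws are absolutely continuous with respect to those of $Q$. By (1) and Markov's inequality,
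$$\gamma_t\ge\frac13-2\delta_t-\frac1\tau\,\mathbb E\,d_{\rm TV}(R,\bar Q). \tag{9}$$

If $w_{F_t}$ were identically $1/2$, then $R$ would equal $\bar Q_j$. Consequently,
$$d_{\rm TV}(R,\bar Q)\le\mathbb E_{Q_j^2}|w_{F_t}-\tfrac12|+\tfrac32\,d_{\rm TV}(Q_j,Q).$$
By (8) and Pinsker's inequality, the true conditional law of a pair is within expected total variation $\sqrt{h/2}$ of $Q_j^2$. Likewise, $\mathbb E\,d_{\rm TV}(Q_j,Q)\le\sqrt{h/2}$. Thus
$$\mathbb E\,d_{\rm TV}(R,\bar Q)\le\sigma_t+\tfrac52\sqrt{h/2}\le\sigma_t+\frac{\tau}{24}.$$
Substitute this into (9) and use $\sigma_t/\tau\le1/24+6\sigma_t^2/\tau^2$. ∎

### A.3 Proof of Theorem 1

(i) The pairs used in step 1 of the algorithm do not affect any $F_t$. Under a permutation null, we may swap the two $z$-values in each of these pairs independently with probability $1/2$, without changing the joint law. A swap changes the sign of $D_{F_t}$, and $e^{\psi(s)}+e^{\psi(-s)}=2$. Hence $\mathbb Ee^S=1$, and Jensen's inequality gives $\mathbb Ee^T\le1$.

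(ii) Let $\nu$ be as in Lemma B, and put $V=\sum_{t<K}\sigma_t^2$. Since $a_0=0$, Lemmas A and B give
$$a_t\ge\frac1{25n}\left(\frac t{12}-\sqrt{2u}-\frac{6V}{\tau^2}\right).$$
From $\psi(s)=s/2-\log\cosh(s/2)$ we get
$$\psi(s/2)=\tfrac12\psi(s)+\tfrac12\log\{1+\tanh^2(s/4)\}\ge\tfrac12\psi(s)+\tfrac14\{\psi'(s)-\tfrac12\}^2.$$
Here we used $\log(1+x)\ge x/2$ on $[0,1]$, together with $|\psi'(s)-\frac12|=\frac12|\tanh(s/2)|\le|\tanh(s/4)|$.

Each pair scored in round $t$ has the same joint law with $F_t$ as the spare pair. Therefore
$$\mathbb E_\nu T=\mathbb ES\ge\frac n2\sum_{t<K}a_t+\frac{nV}4\ge\frac K{50}\left(\frac{K-1}{24}-\sqrt{2u}\right)+V\left(\frac n4-\frac{6K}{50\tau^2}\right).$$
The last term is nonnegative because $n\ge K/\tau^2$. Since $K\ge100\sqrt u$ and $u\ge1$, the first term is at least $2(99/24-\sqrt2)u>5u$. So $\mathbb E_\nu T>5u$.

Now suppose that $Q^m(T<5u)\ge e^{-u}$, and take $\nu=Q^m(\,\cdot\mid T<5u)$. This law is exchangeable because $T$ is symmetric. It satisfies $\mathrm{KL}(\nu\|Q^m)\le u$ and $\mathbb E_\nu T<5u$, which is a contradiction.

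(iii) A run evaluates at most $m^2$ averages $\Phi$. Replace each by the mean of $m^{11}$ independent random completions. By Hoeffding's inequality, all of these are accurate to within $m^{-5}$, except with probability $2m^2e^{-2m}$.

Couple the exact and approximate runs using the same shuffle and coins. While their residual observations agree, each computed $D_{F_t}$ is accurate to within $Km^{-5}$. Thus some residual observation differs with probability $O(m^{-3})$, and otherwise the scores differ by $O(m^{-3})$.

Both scores are bounded by $m^2$ in absolute value, so their means differ by $O(1/m)$. Using a larger fixed power of $m$ if necessary, this difference is at most $1/2$. Averaging $O(m^4u)$ independent approximate runs, and noting that $u\le m$, proves the claim. ∎

### A.4 Proof of Theorem 2

**Lemma C.** Let $s\ge1$ be an integer. There is a statistic $G$ on $O(n\sqrt{s+\lambda}+(s+\lambda)/\tau^2)$ observations with the following properties.

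- Replacing one observation changes $G$ by at most $1$.
- Under every permutation null, $\mathbb P(G=0)\ge1-\alpha$.
- Under every $Q$ that $\phi$ $\tau$-detects, $\mathbb P(G=s+1)\ge1-\beta$.

*Proof.* Apply Theorem 1 with $u=s+\log(2/(\alpha\beta))$, and take $N=2m+s$. For $J\subseteq[N]$, let $\pi(J)$ be the fraction of $m$-subsets of $J$ on which $T\ge3u$.

If $|J|\ge2m$, at least half of its $m$-subsets avoid any given index. Deleting that index therefore multiplies each of $\pi(J)$ and $1-\pi(J)$ by at most $2$.

Let $G$ be the least $j\in\{0,\dots,s\}$ for which some $J$ of size $N-j$ satisfies
$$\pi(J)\le2^je^{-u}/\alpha.$$
Set $G=s+1$ if there is no such $j$.

Suppose that $G=j<s$, with witness $J$, and that one observation is replaced. If its index lies outside $J$, then $J$ remains a witness for $j$. Otherwise, deleting that index from $J$ gives a witness for $j+1$. So $G$ increases by at most $1$. This is trivially true when $G\ge s$, and the first property follows by symmetry.

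Under the null, $\mathbb E\pi([N])\le e^{-u}$. Markov's inequality gives the second property.

Under $Q$, we have $1-\pi([N])\le e^{-u}/\beta$ with probability at least $1-\beta$. On that event, every $J$ with $|J|\ge N-s$ satisfies
$$\pi(J)\ge1-2^se^{-u}/\beta>2^se^{-u}/\alpha,$$
because $2^se^{-u}(1/\alpha+1/\beta)=(2/e)^s(\alpha+\beta)/2<1$. Hence $G=s+1$. ∎

*Proof of Theorem 2.* (i) Take $s=2r$ in Lemma C. After $r$ corruptions, a clean value $G=0$ becomes at most $r$, and a clean value $G=2r+1$ remains above $r$.

(ii) Run Algorithm 1 with radius $\tau/2$ and
$$u=r\log(N^3|\mathbb S|)+\log(17/(\alpha\beta)).$$
It uses $m\le N$ observations when $C$ is large enough. Reject when the approximation of $T$ from Theorem 1(iii) is at least $3u$.

Let $\mu$ be the clean law of one observation. Under the alternative, obtain $\tilde\mu$ by mixing $\mu$ with the uniform law, giving the latter weight $1/m$. Under the null, do this to each marginal separately, so that $\tilde\mu$ is a product. In both cases,
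$$\tilde\mu\ge(1-1/m)^2\mu,\qquad \tilde\mu(x)\ge\frac1{m^2|\mathbb S|}.$$
Under the alternative, $\phi$ $(\tau/2)$-detects $\tilde\mu$, since $3/(2m)\le\tau/2$.

For $E\subseteq\mathbb S^m$, the probability that the clean sample can be moved into $E$ by $r$ corruptions is at most
$$\sum_{|D|=r}\ \sum_{x\in E}\ \prod_{i\notin D}\mu(x_i)\le16\,(m^3|\mathbb S|)^r\,\tilde\mu^m(E).$$
Apply this with $E=\{T\ge u\}$ under the null, and with $E=\{T<5u\}$ under the alternative. By Theorem 1, each error probability is at most $17(m^3|\mathbb S|)^re^{-u}\le\alpha\beta$, including the chance that the approximation fails. ∎

### A.5 Proof of Theorem 3

(i) Let $\phi_0$ be a clean test at separation $\rho/4$, with $n_0$ observations per sample. Draw independent fair labels $Z_i$, and let $Y_i$ be the $i$-th observation of sample $Z_i$. The clean pairs are i.i.d. from a law $J$, which is a product when $P=Q$. At most $r$ of the pairs are corrupted.

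Define $\phi$ on $30n_0$ labelled observations as follows. If each label occurs at least $3n_0$ times, take the majority of three disjoint runs of $\phi_0$. Otherwise accept. This test has level at most $1/3$ for every product law.

Let $\tau=\rho/16$, and suppose that $P$ and $Q$ are $\rho$-separated. The conditional laws of $\bar J$ given the label are $(3P+Q)/4$ and $(P+3Q)/4$, which are $\rho/2$-separated. If $d_{\rm TV}(R,\bar J)\le\tau$, each conditional law of $R$ is within $2\tau$ of the corresponding law of $\bar J$. The two conditional laws of $R$ are therefore $\rho/4$-separated.

Each label has $R$-probability at least $7/16$. By Chebyshev's inequality, both labels occur at least $3n_0$ times with probability at least $0.92$. So
$$\mathbb E_{R^{30n_0}}\phi\ge0.92\cdot\frac{20}{27}>\frac23.$$
Thus $\phi$ $\tau$-detects $J$, and Theorem 2(i) with $\alpha=\beta=1/3$ gives the bound.

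If $P$ and $Q$ are atomless, so is every law that is absolutely continuous with respect to $J_Y$. Lemma B uses (1) only for laws with such marginals, so the atomless statement follows as well.

(ii) *The class.* Points are triples $(j,t,v)$ with $j\in[k]$, $t\in\{0,1\}^{\mathbb N}$ and $v\in\{0,1\}^{\mathbb N\times\mathbb N}$. Let $c(j,i,l)=2^j3^i5^l$. For $\theta\in\{0,1\}^{\mathbb N}$, put
$$A_\theta=\{(j,t,v):\ v_{i,l}=\theta_{c(j,i,l)}+t_i\theta_l \bmod 2\ \text{ for all }i,l\}.$$
Let $\mathcal F$ consist of the indicators of these sets.

Two distinct points of $A_\theta$ with the same $j$ must have $t_i\ne t_i'$ for some $i$. They then reveal $\theta$ through
$$\theta_l=v_{i,l}+v'_{i,l}\bmod2. \tag{10}$$

*The clean test.* Split each sample into two halves of size $M=\lceil C\sqrt k\rceil$. In each first half, apply (10) to every pair with equal $j$ and different $t$, using the least admissible $i$. This produces at most $M^2$ candidates $\theta'$. Reject if, for some candidate, the frequencies of $A_{\theta'}$ in the two second halves differ by more than $1/8$.

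By Hoeffding's inequality, the type I error is at most $2M^2e^{-M/64}$.

Suppose that $|P(A_\theta)-Q(A_\theta)|\ge1/4$. Then one of the two laws gives $A_\theta$ mass at least $1/4$. By the birthday bound, its first half contains two points of $A_\theta$ with equal $j$, with probability at least $0.9$. These points are almost surely distinct, because the law is atomless. So $\theta$ is a candidate, and the type II error is at most $0.1+2e^{-M/64}$. Both errors are at most $1/3$ when $C$ is large.

*The lower bound.* We use the following observation. Suppose that a sample from a mixture of alternatives can be coupled with a null sample so that the two differ in $H$ positions. The adversary can substitute the null sample whenever $H\le r$. Any test with both errors at most $1/3$ therefore forces
$$\mathbb P(H>r)\ge\tfrac13,\qquad\text{and hence}\qquad \mathbb EH\ge r/3. \tag{11}$$

Let $U$ be the uniform law on the whole space. Let $P_\theta$ be the law on $A_\theta$ under which $(j,t)$ is uniform. Both laws are atomless, $P_\theta(A_\theta)=1$, and $U(A_\theta)=0$. Take $\theta$ uniform and consider the alternative $(P_\theta,U)$.

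Fix values of $(j,t)$ for some observations whose indices $j$ are distinct. Their bits $v_{i,l}$ are linear forms in $\theta$, and the largest indices $c(j,i,l)>l$ of these forms are all distinct. The forms are thus linearly independent, so the bits are independent and uniform.

Now resample $v$ uniformly in each observation of the first sample whose $j$ has already appeared. The result is exactly a sample from $U^N$. Here $H\le N$ and $\mathbb EH\le N^2/(2k)$. By (11), $N>r$ and $N\ge\sqrt{2kr/3}$. ∎

### A.6 Proof of Theorem 4

(i) Let $Q$ be $\rho$-separated, and put $\tau=\rho/12$. The law $\bar Q$ has the same marginals as $Q$, and it is $\rho/2$-separated. If $d_{\rm TV}(R,\bar Q)\le\tau$, then $d_{\rm TV}(R^\otimes,Q^\otimes)\le2\tau$. So $R$ has separation at least $\rho/2-3\tau=\rho/4$.

Every clean test at separation $\rho/4$ therefore $\tau$-detects $Q$. Apply Theorem 2(i).

(ii) Acharya et al. (2015) show that $O(k/\eta^2)$ observations suffice to distinguish product laws on $[k]\times[k]$ from laws at total variation at least $\eta$ from every product. If $d_{\rm TV}(Q,Q^\otimes)\ge1/8$, the triangle inequality shows that $Q$ is at distance at least $1/24$ from every product. This gives the clean bound.

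For the lower bound, tile the grid with $k^2/4$ blocks of size $2\times2$. In each block, independently choose the diagonal or the antidiagonal by a fair coin. Let $Q$ be uniform on the chosen cells. Its marginals are uniform, and $d_{\rm TV}(Q,Q^\otimes)=1/2$.

Resample, uniformly within its block, each observation that falls in a block already visited. Averaged over $Q$, the result is an i.i.d. uniform sample. Here $H\le N$ and $\mathbb EH\le2N^2/k^2$. By (11), $N>r$ and $N\ge k\sqrt{r/6}$. ∎

### A.7 Proof of Corollary 5

Apply Lemma C with error levels $\alpha/2$ and $\beta/2$, and with $s=\lceil\lambda/\varepsilon\rceil$. Reject when
$$G+\zeta/\varepsilon>\log(1/\alpha)/\varepsilon,$$
where $\zeta$ is standard Laplace noise. This is $\varepsilon$-differentially private by the Laplace mechanism. The noise adds at most $\alpha/2$ to the type I error and at most $\beta/2$ to the type II error.

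For optimality, replacing one observation changes the rejection probability of a private test by at most $e^\varepsilon-1\le2\varepsilon$. With both errors at most $1/3$, the coupling of Section A.6 gives $1/3\le2\varepsilon\cdot2N^2/k^2$. Hence $N\gtrsim k/\sqrt\varepsilon$, whereas the base test there has $n=O(k)$ and constant $\tau$. ∎

### A.8 Other null hypotheses

In each pair, discard the second observation and draw $\tilde x\sim\kappa(x,\cdot)$ instead. Put $D_F=2\{F(x)-F(\tilde x)\}$. The crossed observation is $\tilde x$. The residual observation is $x$ with probability $w_F$, and $\tilde x$ otherwise. Only three points of the proofs need checking.

1. In Step 5 of Lemma A, we still have $|D_g|\le4$. The identity for $\mathbb E[wD_g]$ and the bound on $\mathbb E[w(1-w)D_g^2]$ follow directly from these definitions, with the same constants.
2. In Lemma B, the crossed law is $Q_j\kappa$, which is null. Moreover, $d_{\rm TV}(\bar Q_j,\bar Q)\le d_{\rm TV}(Q_j,Q)$.
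3. In Theorem 1(i), exchanging $x$ and $\tilde x$ preserves the null law and changes the sign of $D_F$.

The rest of Sections A.1–A.3, Lemma C and the proof of Theorem 2(i) are unchanged. ∎
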